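# Mirror Descent Regret from Euclidean Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Composite objective mirror descent adapts to the geometry of the losses, provided that one can solve a non-Euclidean proximal problem for the regularizer. We ask how much of this advantage remains when the regularizer is available only through its Euclidean proximal map. For $\ell_1$-bounded comparators, $\ell_\infty$-bounded gradients and $L$ proximal calls per round, the optimal regret of deterministic methods is $\min\{T,\sqrt T+(dT/L^3)^{1/4}\}$, up to logarithmic factors. In particular, one call per round gives regret $O(\sqrt{T\log d})$ for every convex regularizer once $T\ge d\log d$, whereas forward-backward splitting guarantees $O(\sqrt{dT})$. We also determine the optimal rate for stochastic optimization, which needs fewer calls. Both results extend to all $\ell_p$ and Schatten $p$-norms with $1\le p\le2$.

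## 1 Introduction and Problem Statement

In regularized online learning, a learner predicts $w_t\in\mathbb R^d$ and pays $f_t(w_t)+r(w_t)$, where the convex loss $f_t$ varies and the convex regularizer $r$ is fixed. The COMID algorithm of Duchi, Shalev-Shwartz, Singer and Tewari (2010) uses the update

$$w_{t+1}=\operatorname*{argmin}_w\ \eta\langle f_t'(w_t),w\rangle+B_\psi(w,w_t)+\eta r(w),\tag{1}$$

where $B_\psi$ is a Bregman divergence. Its regret bound is independent of $r$, and $\psi$ can be matched to the losses. Suppose that gradients are bounded in $\ell_\infty$ and the comparator in $\ell_1$. A $p$-norm divergence then gives regret $O(\sqrt{T\log d})$. The Euclidean divergence, which yields the FOBOS algorithm, gives $O(\sqrt{dT})$.

The better bound requires solving Eq. (1). Duchi et al. reduce the $p$-norm update to a Euclidean computation for the $\ell_1$, $\ell_\infty$ and trace-norm regularizers, and they leave the $\ell_2$-norm open. Euclidean proximal maps, meanwhile, are available for a large catalogue of regularizers. This suggests a general question: *can a learner that has only the Euclidean step of FOBOS attain the regret of $p$-norm COMID, and how many such steps does it need?* Linearizing $r$ does not settle it, because the regret would then depend on the Lipschitz constant of $r$, which may be infinite.

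We show that with $L$ calls per round the optimal regret of deterministic learners is, up to logarithmic factors,

$$\min\left\{T,\ \sqrt T+\left(\frac{dT}{L^3}\right)^{1/4}\right\}.\tag{2}$$

Thus about $1+(d/T)^{1/3}$ calls per round are necessary and sufficient to match COMID. This number *decreases* with the horizon, although a longer horizon demands more accurate predictions. The reason is that what the learner discovers about $r$ can be amortized over all rounds. For stochastic optimization with $T$ samples and $N\ge T$ calls, the optimal error is instead $\min\{1,T^{-1/2}+\sqrt{d/N^3}\}$, again up to logarithms. Our measure of cost is the number of proximal calls, and we do not bound other computation.

After discussing earlier work and fixing the model, we present the algorithm and its regret bound for a general norm. We then prove a lower bound and treat the stochastic case. The last section shows that the bounds match for $\ell_p$ and Schatten norms.

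## 2 Related Work

FOBOS (Duchi and Singer, 2009) and Euclidean dual averaging (Xiao, 2010) make one call per round. Their $O(\sqrt{dT})$ bound is the best earlier guarantee we know for this budget that is uniform in $r$. Levy and Duchi (2019) show that a polynomial loss in $d$ is intrinsic to Euclidean gradient methods. By Eq. (2), it is not intrinsic to the Euclidean oracle when $T\ge d$.

Some sets have the same projection in every $\ell_p$-norm, but such simultaneous optimality is tied to submodular structure (Kirisits et al., 2019; Schoot Uiterkamp, 2022). The reduction of Cutkosky and Orabona (2018) handles general constraints using nearest points in the norm of the problem, which is the operation we lack. Projection-free methods use linear optimization or separation instead (Garber and Kretzu, 2022; Mhammedi, 2025), and Aggarwal (2026) gives sharp trade-offs between regret and calls in a Euclidean projection-free model.

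Our closest technical predecessors are offline. Bubeck et al. (2020) bound the movement of Steiner points of nested convex sets by the decrease in their mean width. Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) obtain improved rates when the feasible set and the objective have different geometries. Loginov et al. (2026) combine Steiner points with an accelerated level method, and minimize Euclidean-smooth functions over the $\ell_1$-ball at rate $\tilde O(N^{-3})$. Our Lemmas 1 and 3 adapt these ideas, and the exponent 3 in our rates has the same origin. Running such a method afresh in each round, to $\ell_1$-accuracy $T^{-1/2}$, would take about $(dT)^{1/3}$ calls per round. We reduce this to $1+(d/T)^{1/3}$ by charging the regret and the calls to a single potential, and we prove that no further polynomial saving is possible.

We also use Gaussian smoothing of the leader (Abernethy et al., 2014) and the acceleration and smoothing techniques of Nesterov (2005). Our lower bound is a resisting oracle in the tradition of Nemirovski and Yudin (1983). Woodworth and Srebro (2016) use related chains against proximal oracles.

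## 3 Notation and Setting

Let $X$ be a Euclidean space with a second norm satisfying $\|w\|_2\le\|w\|\le\kappa\|w\|_2$. Its dual norm is $\|\cdot\|_*$ and its unit ball is $\mathcal B$. Fix $D\ge1$ and a continuous function $\psi:\mathcal B\to[0,D^2]$ that is 1-strongly convex with respect to $\|\cdot\|$. Mirror descent in this geometry has regret $O(D\sqrt T)$.

The regularizer $r:X\to[0,\infty]$ is closed and convex, with $r(0)=0$. Infinite values encode constraints. The learner accesses $r$ only through *calls*. A call submits $q\in X$ and $\tau>0$, and receives

$$y=\operatorname{prox}_{\tau r}(q)=\operatorname*{argmin}_w\ r(w)+\frac{\|w-q\|_2^2}{2\tau}$$

together with $r(y)$. The minimum value $h(q)$ is the Moreau envelope. It is convex, satisfies $h\le r$, and has the $1/\tau$-Lipschitz gradient $(q-y)/\tau$.

In each of $T$ rounds, the learner makes at most $L\ge1$ calls, predicts $w_t$, and receives a subgradient $f_t'(w_t)$. The losses are convex and 1-Lipschitz for $\|\cdot\|$. We write $N=LT$ and

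$$R(T)=\sup_{w^*\in\mathcal B}\ \sum_{t=1}^T\big[f_t(w_t)+r(w_t)-f_t(w^*)-r(w^*)\big].$$

Other radii and Lipschitz constants follow by scaling. Predicting $0$ adds at most 1 to the regret in a round. A comparator with $r(w^*)>1$ is worse than $0$ in every round, so we assume $r(w^*)\le1$.

Let $z$ denote a standard Gaussian vector in $X$. A number $\rho\ge N^{-1/2}$ is *admissible* if some compact convex subset $K$ of the Euclidean unit ball satisfies

$$\mathbb E\max_{v\in K}\langle z,v\rangle\le\rho\sqrt N,\qquad \max_{w\in\mathcal B}\min_{v\in K}\|w-v\|_2\le\rho.\tag{3}$$

For the $\ell_1$-norm, take $K=\mathcal B$ and $\rho=\sqrt{2\log(2d)/N}$. Throughout, we fix an admissible $\rho$ with its set $K$, and put $\Lambda=1+2\sqrt{\log(6\kappa N)}$.

## 4 Regret with Euclidean Proximal Calls

The algorithm follows a perturbed leader over an outer approximation of the epigraph of $r$. Each call refines this approximation. If the leader moves little, we make progress toward a good prediction. If it moves far, a potential increases and pays for the delay.

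On $X\times\mathbb R$ we use the norm $|(w,\xi)|=(\|w\|^2+\xi^2)^{1/2}$, with dual $|\cdot|_*$. The state consists of a vector $\theta\in X\times\mathbb R$, initially $0$, and a set $\mathcal C$, initially $\mathcal C_0=\mathcal B\times[0,1]$. A *cut* intersects $\mathcal C$ with $\{(w,\xi):\ell(w)\le\xi\}$ for an affine function $\ell\le r$. The point $c^*=(w^*,r(w^*))$ survives every cut.

Given $\eta,\sigma,\mu>0$, define for $c=(w,\xi)\in\mathcal C$ and $v\in K$

$$H_z(c,v)=\langle\theta,c\rangle+\frac{\psi(w)+\xi^2/2}{\eta}+\sigma\langle z,v\rangle+\frac\mu2\|w-v\|_2^2 .$$

This function has a unique minimizer $(c_z,v_z)$, where $c_z=(w_z,\xi_z)$. By strong convexity, every feasible $(c,v)$ satisfies

$$H_z(c,v)-H_z(c_z,v_z)\ge\frac{|c-c_z|^2}{2\eta}+\frac\mu2\|(w-v)-(w_z-v_z)\|_2^2.\tag{4}$$

The *potential* is $\Phi(\theta,\mathcal C)=\mathbb E\min H_z$, and the *center* is $c(\theta,\mathcal C)=\mathbb E\,c_z\in\mathcal C$. We first relate the two.

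**Lemma 1** *Let $\mathcal C'\subset\mathcal C$ be obtained by cuts, and let $\Delta=\Phi(\theta,\mathcal C')-\Phi(\theta,\mathcal C)$. The corresponding centers $c=(x,\xi)$ and $c'=(x',\xi')$ satisfy $|c'-c|\le\sqrt{2\eta\Delta}$. If $\|x'-x\|_2>\gamma\ge1/(\kappa N)$, then*

$$\Delta\ge\Delta(\gamma):=\min\left\{\frac{\sigma\gamma}{3\Lambda},\ \frac{\mu\gamma^2}{18}\right\}.$$

**Proof:** Mark the minimizers for $\mathcal C'$ with primes. Let $U(z)\ge0$ be the difference of the two minima, so that $\mathbb EU=\Delta$. Eq. (4) and Jensen's inequality give the first claim, as well as

$$\|x'-x\|_2\le\|\mathbb E(v_z'-v_z)\|_2+\sqrt{2\Delta/\mu}.$$

By Danskin's theorem $\nabla U(z)=\sigma(v_z'-v_z)$, which has Euclidean norm at most $2\sigma$. Gaussian integration by parts gives $\sigma\,\mathbb E(v'_z-v_z)=\mathbb E[zU]$, and the Gaussian Poincaré inequality gives $\operatorname{Var}U\le4\sigma^2$.

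Fix a Euclidean unit vector $e$, and put $a=\Lambda-1$ and $Y=(\langle e,z\rangle-a)_+$. With $\varphi$ the standard normal density,

$$\mathbb EY^2=\int_0^\infty s^2\varphi(a+s)\,ds\le e^{-a^2/2}=(6\kappa N)^{-2}.$$

Since $U\ge0$,

$$\mathbb E[\langle e,z\rangle U]\le a\Delta+\Delta\,\mathbb EY+\operatorname{Cov}(Y,U)\le\Lambda\Delta+\frac{\sigma}{3\kappa N}.$$

Hence $\gamma<\Lambda\Delta/\sigma+\gamma/3+\sqrt{2\Delta/\mu}$. One of the two terms involving $\Delta$ must exceed $\gamma/3$. ■

We divide a run into *epochs*. During epoch $j$ the vector $\theta_j$ is fixed, and cuts shrink $\mathcal C_{j-1}$ to $\mathcal C_j$. At its end we set $\theta_{j+1}=\theta_j+G_j$ for some vector $G_j$. Write

$$\Delta_j=\Phi(\theta_j,\mathcal C_j)-\Phi(\theta_j,\mathcal C_{j-1}),\qquad c_j=c(\theta_{j+1},\mathcal C_j).$$

**Lemma 2** *Every center of epoch $j$, including $c_{j-1}$, is within $|\cdot|$-distance $\omega_j=\sqrt{2\eta\Delta_j}+\eta|G_j|_*$ of $c_j$. Moreover,*

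$$\sum_j\langle G_j,c_j-c^*\rangle+\sum_j\Delta_j\le Q:=\frac{2D^2}\eta+\sigma\rho\sqrt N+\frac{\mu\rho^2}2.$$

**Proof:** By Lemma 1, each center of the epoch is within $\sqrt{2\eta\Delta_j}$ of $c(\theta_j,\mathcal C_j)$. Adding Eq. (4) for $\theta_j$ and for $\theta_{j+1}$ shows that the update moves each $c_z$ by at most $\eta|G_j|_*$. This proves the first claim.

Evaluating the old objective at the new minimizer gives

$$\Phi(\theta_{j+1},\mathcal C_j)-\Phi(\theta_j,\mathcal C_j)\ge\langle G_j,c_j\rangle.$$

The potential therefore increases in total by at least $\sum_j(\langle G_j,c_j\rangle+\Delta_j)$. By Eq. (3), its initial value is at least $-\sigma\rho\sqrt N$. To bound its final value, evaluate $H_z$ at $c^*$ and a fixed $v\in K$ with $\|w^*-v\|_2\le\rho$. The expectation is at most $\sum_j\langle G_j,c^*\rangle+2D^2/\eta+\mu\rho^2/2$. ■

A center need not lie in the epigraph of $r$. The following procedure converts centers into predictions.

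**Attempt$(m,\gamma)$.** Set $\tau=2\gamma/(\kappa\sqrt m)$, $i=1$ and $\bar c_0=0$, and write $\bar c_i=(\bar x_i,\bar\xi_i)$. Repeat the following at most $2m-1$ times.

1. Let $\alpha=2/(i+1)$, and let $(x,\xi)$ be the current center. Make a call at $q=(1-\alpha)\bar x_{i-1}+\alpha x$.
2. Cut with $\ell(w)=h(q)+\langle\nabla h(q),w-q\rangle$. Let $c'=(x',\xi')$ be the new center.
3. If $\|x'-x\|_2>\gamma$, *reject* the step but keep the cut. Otherwise *accept* it: set $\bar c_i=(1-\alpha)\bar c_{i-1}+\alpha c'$ and increase $i$ by one.

Let $y_i=\operatorname{prox}_{\tau r}(\bar x_i)$. On its $m$th acceptance the attempt *succeeds*, and it returns $y_m$ using one more call. It thus makes at most $2m$ calls, and if it fails it has rejected at least $m$ steps.

**Lemma 3** *Let $A_i=i(i+1)/(m(m+1))$. After the $i$th acceptance,*

$$A_i\big[r(y_i)+\|y_i-\bar x_i\|-\bar\xi_i\big]\le\frac{2\kappa\gamma}{\sqrt m}.$$

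*This holds even if $\theta$ changes between steps.*

**Proof:** At an accepted step, $\bar x_i-q=\alpha(x'-x)$ and $\ell(x')\le\xi'$. Smoothness of $h$ and $\ell\le h$ give

$$h(\bar x_i)\le\ell(\bar x_i)+\frac{\alpha^2\gamma^2}{2\tau}\le(1-\alpha)h(\bar x_{i-1})+\alpha\xi'+\frac{\alpha^2\gamma^2}{2\tau}.$$

So $e_i=h(\bar x_i)-\bar\xi_i$ satisfies $i(i+1)e_i\le(i-1)i\,e_{i-1}+2\gamma^2/\tau$. Summing gives $A_ie_i\le2\gamma^2/(\tau m)=\kappa\gamma/\sqrt m$. Finally,

$$r(y_i)+\|y_i-\bar x_i\|\le r(y_i)+\frac{\|y_i-\bar x_i\|_2^2}{2\tau}+\frac{\kappa^2\tau}2=h(\bar x_i)+\frac{\kappa\gamma}{\sqrt m}.$$

Since $A_i\le1$, the claim follows. ■

We can now state the online algorithm. Let

$$S=2\left\lceil\frac{\Lambda\kappa\rho}{DL}\right\rceil,\qquad m=\frac{LS}2,\qquad n=\left\lfloor\frac TS\right\rfloor.$$

Split the rounds into $n$ blocks of length $S$, and predict $0$ in the remaining rounds. If $n\ge1$, set

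$$\eta=\frac D{\sqrt n},\qquad\gamma=\frac{\eta\sqrt m}\kappa,\qquad\sigma=448\cdot\frac{3\Lambda\kappa}{m^{3/2}},\qquad\mu=448\cdot\frac{18\kappa^2}{\eta m^2}.$$

These choices give $\gamma\ge1/(\kappa N)$ and $m\Delta(\gamma)=448\eta$.

An epoch runs Attempt$(\lambda m,\lambda\gamma)$ for $\lambda=1,2,4,\dots$, until one succeeds or the blocks run out. The attempt of size $\lambda$ occupies $\lambda$ full blocks, so it needs at most $L$ calls per round. Throughout an epoch, the learner predicts the point returned in the preceding epoch, or $0$ in the first. The epoch ends with the update

$$G_j=\frac1S\sum_{t\in\text{epoch }j}\big(f_t'(w_t),\,1\big).$$

**Theorem 4** *For every regularizer and every sequence of losses, this deterministic algorithm satisfies*

$$R(T)=O\left(D\sqrt T+\sqrt{\frac{D\Lambda\kappa\rho\,T}{L}}\right),$$

*with an absolute implied constant.*

**Proof:** It suffices to show $R(T)=O(D\sqrt{ST})$. The rounds outside the blocks contribute at most $\min\{S,T\}\le\sqrt{ST}$, so assume $n\ge1$. Let epoch $j$ contain $s_j$ blocks and contribute $SR_j$ to the regret against $w^*$. Note that $|G_j|_*\le\sqrt2s_j$.

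In the first epoch, convexity and $\langle G_1,c_1\rangle\ge-s_1$ give

$$R_1\le\langle G_1,c_1-c^*\rangle+s_1\le\langle G_1,c_1-c^*\rangle+\eta s_1^2+1/\eta.$$

For $j\ge2$, let $y$ and $\bar c=(\bar x,\bar\xi)$ come from the successful attempt of epoch $j-1$, which has size $\lambda\le s_{j-1}$. Lemma 3 gives $r(y)+\|y-\bar x\|-\bar\xi\le2\eta\sqrt\lambda\le2\eta s_{j-1}$. Hence

$$R_j\le\langle G_j,\bar c-c^*\rangle+2\eta s_js_{j-1}.$$

Since $\bar c$ is an average of centers of epoch $j-1$, Lemma 2 gives $|\bar c-c_j|\le\omega_{j-1}+\omega_j$. Using $2s_j\sqrt{\eta\Delta}\le\Delta/4+4\eta s_j^2$ and $2s_js_{j-1}\le s_j^2+s_{j-1}^2$, we obtain

$$R_j\le\langle G_j,c_j-c^*\rangle+\frac{\Delta_{j-1}+\Delta_j}4+12\eta s_j^2+2\eta s_{j-1}^2.$$

Summing and applying Lemma 2 again,

$$\sum_jR_j\le Q+\frac1\eta+\sum_j\left(14\eta s_j^2-\frac{\Delta_j}2\right).\tag{5}$$

If $s_j>1$, then epoch $j$ contains a failed attempt of some size $\lambda\ge s_j/4$. This is true even for an unfinished last epoch. Lemma 1, applied to the rejected steps of that attempt, yields

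$$\Delta_j\ge\lambda m\,\Delta(\lambda\gamma)\ge\lambda^2m\,\Delta(\gamma)\ge28\eta s_j^2.$$

Only epochs with $s_j=1$ can therefore contribute positively to the last sum in Eq. (5), which is at most $14\eta n$.

Finally, $m\ge\Lambda\kappa\rho/D$ and $N\le4mn$. These imply $\sigma\rho\sqrt N=O(D\sqrt n)$ and $\mu\rho^2=O(D^2/\eta)$. Thus $\sum_jR_j=O(D\sqrt n)$, and multiplying by $S$ completes the proof. ■

## 5 A Lower Bound on the Regret

Euclidean projection can move a point into directions where $\|\cdot\|$ is large, and undoing this takes many calls. To exploit the effect, we need two subspaces on which the norm has different scales.

For $b>0$ and $\Gamma_0\ge1$, call the norm *$(b,\Gamma_0)$-split* if there are orthogonal subspaces $E,E'$, each of dimension at least $9N$, and a number $\beta>0$ such that

$$\|e\|\le\beta\|e\|_2,\qquad\|e+e'\|\ge b\beta\big(\|e\|_2+\Gamma_0\|e'\|_2\big)\qquad(e\in E,\ e'\in E').\tag{6}$$

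In this section, unit vectors and orthogonality are Euclidean.

**Lemma 5** *Suppose that the norm is $(b,\Gamma_0)$-split and $kM\le3N$. An adversary receives points one at a time, in $M$ phases of $k$ points. It can announce a unit vector $a_j\in E$ at the start of phase $j$ and answer each point $q$ immediately with $Pq$, where $P$ is the orthogonal projection onto a single subspace $\Omega\subset E+E'$, so that:*

1. *for each $q$ in phase $j$, the decomposition $Pq=e+e'$ satisfies $\langle a_j,e\rangle\le k\|e'\|_2$;*
2. *some $w^*\in\Omega\cap E\cap\mathcal B$ has $\langle a_j,w^*\rangle=1/(\beta\sqrt{5M})$ for all $j$.*

**Proof:** The adversary chooses $a_j$ at the start of phase $j$. After receiving the $i$th point of the phase, it chooses $e_i\in E$ and $e_i'\in E'$. Each choice is a unit vector orthogonal to all points received and all vectors chosen so far. There are at most $3N$ points and at most $6N$ choices in either subspace, so this is possible.

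For each phase, define

$$u_0=\sqrt k\,a_j+e_1-e_1',\qquad u_i=e_i+e_i'+e_{i+1}-e_{i+1}'\quad(0<i<k),\qquad u_k=e_k+e_k'.$$

These vectors are mutually orthogonal, within and across phases. Let $\Omega$ be their span. The $i$th point $q$ of a phase is orthogonal to $u_i,\dots,u_k$ and to the vectors of all later phases. The remaining spanning vectors are determined once $e_i,e_i'$ are chosen, so $Pq$ can be computed at that time.

Let $\alpha_l$ be the coefficient in $Pq=e+e'$ of the vector $u_l$ of the current phase. Then $\alpha_k=0$ and $\langle e_l',e'\rangle=\alpha_l-\alpha_{l-1}$. Summing over $l$ gives $|\alpha_0|\le\sqrt k\,\|e'\|_2$. Since $\langle a_j,e\rangle=\sqrt k\,\alpha_0$, the first claim follows.

The vectors of phase $j$ sum to $\sqrt k\,a_j+2\sum_ie_i\in E$, which has Euclidean length $\sqrt{5k}$. Add these sums over all phases and divide by $\beta\sqrt{5kM}$ to obtain $w^*$. ■

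**Theorem 6** *Suppose that the norm is $(b,\Gamma_0)$-split, and let $k=\min\{N,\lfloor\Gamma_0\rfloor\}$. For every deterministic learner that makes at most $N$ calls in total, on any schedule, there are a seminorm $r$ and linear losses for which*

$$R(T)\ge bT\sqrt{\frac k{15N}}.$$

**Proof:** Take $M=\lceil2N/k\rceil$, so that $kM\le3N$. Pass both the calls and the predictions of the learner to the adversary of Lemma 5. There are at most $2N$ of them, and we pad the sequence with zeros.

Let $r(w)=\kappa\|w-Pw\|_2$. Its proximal map keeps $Pq$ and shortens $q-Pq$ by $\min\{\tau\kappa,\|q-Pq\|_2\}$. Every call can therefore be answered from $q$ and $Pq$.

Suppose that $w_t$ arrives in phase $j$, with $Pw_t=e+e'$. Let $\hat e=e'/\|e'\|_2$, or $\hat e=0$ if $e'=0$. By Eq. (6), the functional $b\beta\langle\Gamma_0\hat e-a_j,\cdot\rangle$ has norm at most 1 on $E+E'$. Let $f_t$ be a Hahn–Banach extension of it to $X$. Then

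$$f_t(w_t)+r(w_t)\ge f_t(Pw_t)=b\beta\big(\Gamma_0\|e'\|_2-\langle a_j,e\rangle\big)\ge0.$$

The comparator of Lemma 5 pays $-b/\sqrt{5M}$ in every round, and $M\le3N/k$. Since the learner is deterministic, it produces the same run when the resulting $r$ and $f_t$ are fixed in advance. ■

## 6 Stochastic Convergence Results

Now let $F=f+r$ have a global minimizer $w^*\in\mathcal B$, where $f$ is convex and 1-Lipschitz. A method may draw $T$ conditionally unbiased subgradients of $f$, each of dual norm at most 1, and make $N=LT$ calls on any schedule. Averaging the predictions of Theorem 4 gives an error term of order $\sqrt{\kappa\rho/N}$, apart from $D$ and $\Lambda$. Since only one output is required, a single long attempt does quadratically better.

**Theorem 7** *For $N\ge2$ and $\delta\in(0,1)$, there is a method, deterministic given the samples, whose output $y$ satisfies with probability at least $1-\delta$*

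$$F(y)-F(w^*)=O\left(\frac{D+\sqrt{\log(1/\delta)}}{\sqrt T}+\frac{\Lambda\kappa\rho}N\right).$$

**Proof:** Set $m=\lfloor N/2\rfloor\ge N/3$, $\gamma=60\Lambda\rho/\sqrt N$ and $\eta=D\sqrt T$. Define

$$\varepsilon=\frac{18D+12\sqrt{\log(1/\delta)}}{\sqrt T}+\frac{2\kappa\gamma}{\sqrt m},\qquad\sigma=\frac\varepsilon{\rho\sqrt N},\qquad\mu=\frac{2\varepsilon}{\rho^2}.$$

Then $\gamma\ge1/(\kappa N)$, $\Delta(\gamma)=20\varepsilon/N$ and $Q=2D/\sqrt T+2\varepsilon$.

Run Attempt$(m,\gamma)$ once, and output $0$ if it fails. Give the $i$th accepted center the weight $A_i-A_{i-1}$, so that $\bar c_i$ is the weighted average of the first $i$ accepted centers. End an epoch after every $L$ acceptances and after the $m$th. There are at most $T$ such epochs, and their total weights $\pi_j$ are deterministic and at most $4/T$.

Let $\hat c_j=(\hat x_j,\hat\xi_j)$ be the weighted average of the centers accepted in epoch $j$. At the end of the epoch, draw a subgradient $g_j$ at $\hat x_j$ and set $G_j=\pi_j(g_j,1)$. An unfinished epoch receives $G_j=0$. Lemma 2 and the inequality $2\pi_j\sqrt{\eta\Delta_j}\le\Delta_j/2+2\eta\pi_j^2$ give

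$$\sum_j\langle G_j,\hat c_j-c^*\rangle+\frac12\sum_j\Delta_j\le Q+4\eta\sum_j\pi_j^2\le Q+\frac{16D}{\sqrt T}.$$

Let $f'(\hat x_j)$ be the conditional mean of $g_j$. The terms $\pi_j\langle f'(\hat x_j)-g_j,\hat x_j-w^*\rangle$, taken as zero for epochs that are not completed, are martingale differences bounded by $4\pi_j$. By Azuma's inequality, their sum is at most $12\sqrt{\log(1/\delta)/T}$ with probability at least $1-\delta$. Assume this event, and let $i$ count the acceptances in completed epochs. Convexity of $f$, its Lipschitz property and Lemma 3 give

$$A_i\big[F(y_i)-F(w^*)\big]+\frac12\sum_j\Delta_j\le3\varepsilon.\tag{7}$$

Both terms are nonnegative, so $\sum_j\Delta_j\le6\varepsilon$. Failure would imply $\sum_j\Delta_j\ge m\Delta(\gamma)\ge20\varepsilon/3$, a contradiction. The attempt therefore succeeds, and Eq. (7) with $i=m$ proves the theorem. ■

The second term in this bound is needed even without noise.

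**Theorem 8** *Suppose that the norm is $(b,\Gamma_0)$-split. Every deterministic method that makes at most $N$ calls has error at least $(b/\sqrt5)\min\{1,\Gamma_0/(N+1)\}$ on some instance, even if it is given $f$ in full.*

**Proof:** Apply Lemma 5 with $M=1$ and $k=N+1$ to the calls and the output $y$, and take $r$ as in Theorem 6. With $\chi=\min\{1,\Gamma_0/k\}$, define on $E+E'$

$$f(e+e')=b\beta\left[\chi\left(\frac1{\beta\sqrt5}-\langle a_1,e\rangle\right)_++\Gamma_0\|e'\|_2\right].$$

This function is nonnegative, convex and 1-Lipschitz by Eq. (6). Infimal convolution with $\|\cdot\|$ extends it to $X$ with the same properties, and it is determined before the first call. We have $F(w^*)=0$, so $w^*$ is a global minimizer. By the first claim of Lemma 5, $F(y)\ge f(Py)\ge b\chi/\sqrt5$. ■

## 7 Special Cases and Derived Rates

We now evaluate the bounds in the geometries considered by Duchi et al. (2010).

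### 7.1 $p$-norms and Schatten norms

Let $d\ge3$ and $1\le p\le2$. We treat the $\ell_p$-norm on $\mathbb R^d$ and the Schatten $p$-norm on $\mathbb R^{d\times d}$ together. Put $\nu=1/p-1/2$, so that $\kappa=d^\nu$, and define

$$\Gamma=\left(\frac d{N_0}\right)^\nu,\qquad N_0=\begin{cases}N&\text{for vectors,}\\ \lceil N/d\rceil&\text{for matrices.}\end{cases}$$

The symbol $\lesssim$ hides absolute constants.

**Corollary 9** *Let $R^*$ be the least worst-case regret of a deterministic learner with $L$ calls per round. Then*

$$\min\Big\{T,\sqrt{T(1+\Gamma/L)}\Big\}\lesssim R^*\lesssim\min\Big\{T,\sqrt{T\log d\,(1+\Lambda\Gamma/L)}\Big\}.$$

*Let $\varepsilon^*$ be the least error that a deterministic method can guarantee with probability $3/4$ in the setting of Section 6. Then*

$$\min\Big\{1,\ \frac1{\sqrt T}+\frac\Gamma N\Big\}\lesssim\varepsilon^*\lesssim\min\Big\{1,\ \sqrt{\log d}\,\Big(\frac1{\sqrt T}+\frac{\Lambda\Gamma}N\Big)\Big\}.$$

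**Proof:** *Upper bounds.* Using the point $0$ gives the bounds $T$ and $1$. Let $p'=\max\{p,1+1/\log d\}$. The function $\frac12\|\cdot\|_{p'}^2$ is $(p'-1)$-strongly convex for $\|\cdot\|_{p'}$ (Ball et al., 1994), and $\|w\|_{p'}\le\|w\|_p\le3\|w\|_{p'}$. We may therefore take $\psi=9\|\cdot\|_{p'}^2/(2(p'-1))$ and $D^2=5\log d$.

Let $K=\{w\in\mathcal B:\|w\|_1\le N_0^{1-1/p}\}$. Keeping the $N_0$ largest entries in magnitude, or singular values, of $w\in\mathcal B$ gives a point of $K$. The discarded ones are at most $N_0^{-1/p}$, so their Euclidean norm is at most $N_0^{-\nu}$.

The expectation in Eq. (3) is at most $N_0^{1-1/p}\,\mathbb E\|z\|_\infty$. Here $\mathbb E\|z\|_\infty\le\sqrt{2\log(2d)}$ for vectors, and the expected operator norm is at most $2\sqrt d$ for matrices. For matrices with $N<d$, use $K=\{0\}$ instead. In every case $\rho=3N_0^{-\nu}\sqrt{\log d}$ is admissible, and Theorems 4 and 7 apply.

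*Lower bounds.* The terms $\sqrt T$ and $1/\sqrt T$ are the classical one-dimensional bounds for $r=0$. They follow from linear losses with random signs and from estimating the bias of a coin, respectively.

For the other terms we use Milman's form of Dvoretzky's theorem (see Figiel et al., 1977). If a norm on $\mathbb R^n$ has mean $\bar M$ and maximum $B$ on the Euclidean unit sphere, then it is at least $\frac12\bar M\|\cdot\|_2$ on a subspace of dimension $\gtrsim n(\bar M/B)^2$.

For the $\ell_1$-norm on $\mathbb R^s$, we have $B=\sqrt s$ and $\bar M\gtrsim\sqrt s$. The same holds for the trace norm on $s\times d$ matrices with $s\le d$. Indeed, $\|z\|_2^2\le\|z\|_1\|z\|_\infty$ and the Cauchy–Schwarz inequality give

$$\bar M=\frac{\mathbb E\|z\|_1}{\mathbb E\|z\|_2}\ge\frac{\mathbb E\|z\|_2}{\mathbb E\|z\|_\infty}\gtrsim\sqrt s.$$

By Hölder's inequality, there is thus an absolute $b_1\in(0,1]$ and a subspace of dimension at least $b_1s$, or $b_1sd$ for matrices, on which

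$$b_1s^\nu\|w\|_2\le\|w\|_p\le s^\nu\|w\|_2.\tag{8}$$

If $\Gamma^2<20/b_1$, the classical bounds suffice. Otherwise $d/N_0\ge\Gamma^2\ge20/b_1$, and $s=\lceil9N_0/b_1\rceil$ satisfies $s\le10N_0/b_1\le d/2$. Choose $E$ as in Eq. (8) within the first $s$ coordinates or rows, and choose $E'$ likewise within the other $d-s$. Both have dimension at least $9N$.

Deleting coordinates or rows does not increase the norm, so $\|e+e'\|_p\ge\frac12(\|e\|_p+\|e'\|_p)$. Hence Eq. (6) holds with $\beta=s^\nu$, $b=b_1/2$ and $\Gamma_0=(d/(2s))^\nu\gtrsim\Gamma$. Theorems 6 and 8 complete the proof. ■

### 7.2 The $\ell_1$ and trace norms

For $p=1$, Corollary 9 gives the following optimal rates, up to logarithms and truncation at $T$ and $1$.

| Geometry | Regret | Stochastic error |
|---|---|---|
| $\ell_1$ | $\sqrt T+(dT/L^3)^{1/4}$ | $T^{-1/2}+\sqrt d/N^{3/2}$ |
| trace norm, $N\le d$ | $\sqrt T+d^{1/4}\sqrt{T/L}$ | $T^{-1/2}+\sqrt d/N$ |
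| trace norm, $N\ge d$ | $\sqrt T+(d^2T/L^3)^{1/4}$ | $T^{-1/2}+d/N^{3/2}$ |

In the vector case with $L=1$ and $T\ge d\log d$, we have $\Lambda\Gamma=O(1)$. The regret is then $O(\sqrt{T\log d})$, which is the COMID bound with no additional logarithm. In the stochastic setting, one call per sample already gives the rate $\tilde O(T^{-1/2})$ when $T\ge\sqrt d$. For matrices, matching the regret of Schatten COMID takes about $1+\min\{\sqrt d,(d^2/T)^{1/3}\}$ calls per round.

Two questions remain open. Our lower bounds concern deterministic methods, and we do not know whether randomization helps. Our centers are Gaussian averages of solutions to convex programs, and we do not know whether the same regret is attainable with nearly linear work per round.
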